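\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{The Price of Memory in Safe Active Learning\\ for Time-Series Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe active learning identifies a time-series model from a single experiment that must never violate an unknown constraint. We ask how long this experiment has to be. For a nonlinear exogenous model with $d_1$ inputs, $d_2$ lags and smoothness $s$, accuracy $\eps$ costs about $\eps^{-2-d_1d_2/s}$ steps if either the safety requirement or the time-series structure is dropped. We prove that, for $d_2\ge3$, the two together raise the minimax exponent by an amount between $K-2$ and $K$, where $K=(d_1+1)(d_2-1)/2$. Since $K$ does not depend on $s$, no finite degree of smoothness removes this curse of dimensionality. The lower bound holds even when the constraint is known. The upper bound holds when it is unknown, with no assumption on controllability or on the planning horizon. We obtain matching rates for one input with two lags, for concave constraints, and for the Gaussian kernel, where the usual polylogarithmic guarantee turns out to be unattainable.
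\end{abstract}

\section{Introduction}

Models of engines, hydraulic circuits and similar plants are often learned on a test bench, where time is expensive and a careless excitation can destroy the equipment. Safe active learning addresses both concerns. It selects informative inputs, while a second model, learned along the way, keeps the inputs in a safe region.

Zimmer, Meister and Nguyen-Tuong \cite{zimmer} brought this idea to time series. In their setting, both the output and the safety indicator depend on a sliding window of recent inputs. They bound the average determinant of the predictive covariance by $O(\log^{d+1}(n)/n)$. The bound was first stated for arbitrary test trajectories. An erratum restricts it to trajectories that start where the learner currently stands. This leaves open the question behind the original statement: how long must a safe experiment run before the model is accurate on the \emph{whole} region that can be safely explored?

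The difficulty is that consecutive windows overlap. To repeat a measurement, the learner has to find a safe input sequence that leads back to the same window. Without a constraint this takes $d_2$ steps. We show that a single smooth constraint can make it take a time polynomial in $1/\eps$, with a degree proportional to the memory of the model. Put $d=d_1d_2$ and
\begin{equation}\label{eq:K}
K=\tfrac12(d_1+1)(d_2-1).
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We give a safe algorithm that learns the model on the entire explorable region in $\Ot(\eps^{-2-d/s-K})$ steps, for H\"older and Mat\'ern classes of smoothness $s$.
\item For $d_2\ge3$, we prove that every safe algorithm needs $\eps^{-2-d/s-(K-2)+o(1)}$ steps. This determines the minimax exponent up to an additive $2$, whatever the dimension and smoothness, and it determines the growth rate per lag exactly.
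\item We settle three cases. The exponent is $3+2/s$ for one input with two lags, and $2+d/s$ for concave constraints. For the Gaussian kernel used in \cite{zimmer}, the minimax time is $\eps^{-2}\exp(\Theta(\log\frac1\eps/\log\log\frac1\eps))$.
\end{itemize}
Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:set} describes the problem and the algorithm, and Section~\ref{sec:th} states the results. Section~\ref{sec:ev} evaluates the exponents for several model structures. All proofs are given in the Appendix.

\section{Related Work}\label{sec:rel}

Safe exploration with Gaussian processes (GPs) was first studied for pointwise measurements \cite{schreiter,sui}. In \cite{turchetta}, reachability and returnability are added for finite deterministic MDPs, and the number of measurements is bounded without counting the moves between them. The closest guarantees to ours are \cite{sagempc}, for known nonlinear dynamics, and \cite{sagedynx}, for unknown dynamics. Both assume a form of controllability and fix a planning horizon. Their running time is a number of rounds multiplied by essentially that horizon, and they explore what is reachable within it. We use the returnability principle of \cite{turchetta} and a connectedness requirement like that of \cite{sagedynx}, but we fix no horizon. How large the horizon must be is the main question here. A different obstruction to safe learning, the lack of information before a commitment, is studied in \cite{saligrama}.

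Without safety constraints, worst-case identification of nonlinear systems with memory is treated in \cite{dahleh}, and rates for kernel classes in \cite{scarlett,vakili}. Our statistical tools are standard. We use local polynomial models as in \cite{liu}, the self-normalized bound of \cite{abbasi}, bump functions as in \cite{scarlett}, and polynomial extrapolation as in \cite{demanet}.

The length of approximate orbits has been studied in dynamical systems. In \cite{richeson}, deleting loops bounds it by a covering number, which here would give the exponent $d_1(d_2-1)$ in place of $K$. We improve on this by rounding to a vertex of a polytope, in the spirit of \cite{beck}, and by merging and reducing, in the spirit of \cite{bentley}. Storing stacks in real numbers goes back to \cite{moore,siegelmann}, and the link between noise and space-bounded computation to \cite{asarin,braverman}. The lower bound of \cite{braverman} allows derivatives that grow polynomially in the inverse noise level. Our construction needs bounded derivatives and nearly all the available storage, and it has to enforce the computation through one scalar inequality.

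\section{Safe Active Learning with Memory}\label{sec:set}

We use the nonlinear exogenous (NX) structure of \cite{zimmer}. The inputs $u_t$ lie in $U=[0,1]^{d_1}$, and the \emph{window} at time $t$ is
\[
x_t=(u_t,u_{t-1},\dots,u_{t-d_2+1})\in X=[0,1]^d,\qquad d_2\ge2 .
\]
The system starts at rest, so $u_t=0$ for $t\le0$. At each time $t\ge1$, the learner chooses $u_t$. It then observes the output $f(x_t)$ and the safety value $g(x_t)$, each with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. The step is \emph{safe} if $g(x_t)\ge0$.

Throughout, $|\cdot|$ is the maximum norm, the failure probability $\delta\in(0,1/4]$ is fixed, and $\eps$ is sufficiently small. Positive constants $c,C$ do not depend on $\eps$, $f$ or $g$. The symbols $\Ot$ and $\widetilde\Theta$ hide powers of $\lambda=\log(1/(\eps\delta))$.

\subsection{Modeling with Local Gaussian Processes}

The functions $f$ and $g$ belong to a known ball $\F$. Except in Section~\ref{sec:gauss}, this is a ball in the H\"older space $C^s(X)$ with $s\ge2$, or in the reproducing kernel Hilbert space (RKHS) of a Mat\'ern kernel with smoothness $s>2$. The latter is the Sobolev space $H^{s+d/2}(X)$. We need only two standard properties of these spaces \cite{triebel,wendland}.
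\begin{itemize}
\item[(S1)] There is $L\ge1$ such that every $f\in\F$ is bounded by $L$, is $L$-Lipschitz, and satisfies $|f(x')-f(x)-\nabla f(x)\cdot(x'-x)|\le L|x'-x|^2$. On every cube of side $h$, it is within $Lh^s$ of a polynomial of degree at most $\lfloor s\rfloor$.
\item[(S2)] The norm is at most a constant times the $C^{\lceil s+d\rceil}$ norm. A fixed smooth bump of height one, rescaled to a cube of side $h$, has norm $O(h^{-s})$.
\end{itemize}

We partition $X$ into cubes of side $h=\lceil(\lambda/\eps)^{1/s}\rceil^{-1}$. On a cube $E$, let $\phi(x)$ be the vector of monomials of degree at most $\lfloor s\rfloor$, in coordinates that rescale $E$ to $[0,1]^d$. Given the stored measurements $(x_i,y_i)$ of $f$ in $E$, define
\begin{equation}\label{eq:gp}
V_E=I+\sum_i\phi(x_i)\phi(x_i)^T,\qquad
\mu_f(x)=\phi(x)^TV_E^{-1}\sum_i\phi(x_i)y_i,\qquad
v(x)=\phi(x)^TV_E^{-1}\phi(x),
\end{equation}
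and define $\mu_g$ in the same way. Then $\mu_f$ and $\sigma^2v$ are the predictive mean and variance of a GP with kernel $\sigma^2\phi(x)^T\phi(x')$.

\subsection{Modeling the Explorable Region}

The only prior knowledge about safety is that $g(0)\ge b$. Here $b>0$ is a known constant, sufficiently small in terms of $\F$. We call such a function $g\in\F$ \emph{admissible}.

A safe window may be impossible to reach, impossible to leave, or separated from everything the learner knows. We therefore ask for accuracy only on trajectories that can be approached gradually. An \emph{excursion} is an input sequence supported in $\{1,\dots,H\}$ for some finite $H$. It is \emph{$\eps$-safe} if $g(x_t)\ge\eps$ for all $t$. It is \emph{$\eps$-explorable} if a continuous curve of $\eps$-safe excursions, with a common $H$, joins it to the zero sequence. The \emph{explorable region} $R_\eps(g)$ is the set of all windows of $\eps$-explorable excursions.

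The \emph{minimax time} $T^*(\eps)$ is the least $T$ for which some learner has the following property. For every $f\in\F$ and every admissible $g$, with probability at least $1-\delta$, it takes at most $T$ steps, all of them are safe, and it returns $\hat f$ with
\[
\sup_{x\in R_\eps(g)}|\hat f(x)-f(x)|\le\eps .
\]
Lower bounds on $T^*$ also apply to any larger target region and to any restricted family of inputs, such as ramps.

\begin{example}[A rate limit with a cool-down]\label{ex:rate}
Let $a_t\in[0,5]$ be five times the first input, let $\xi>0$ be small, and put
\begin{equation}\label{eq:ex}
G(x_t)=\Psi(a_{t-1})+2\xi-a_t,\qquad \Psi(a)=a+(1-a/4)(a-1)^4 .
\end{equation}
The constraint $G\ge0$ limits how fast the load $a$ can rise, and the limit is severe near $a=1$. After a peak load, it forces $a$ back to about $1$. Peak loads are explorable with margin $\xi$, but two of them are always at least $c\,\xi^{-3/4}$ steps apart. This slow passage is the mechanism of intermittency \cite{pomeau}.
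\end{example}

\subsection{The Algorithm}

Let $\ell=d_2-1$. A \emph{section} $\tau\in U^\ell$ is a block of $\ell$ consecutive inputs. A \emph{path} of length $n$ is a sequence of sections $(\tau_0,\dots,\tau_n)$. Playing $\tau_i$ after $\tau_{i-1}$ generates $\ell$ windows, which depend only on this pair. The \emph{margin} of the path is the minimum of $g$ over its $n\ell$ windows.

The algorithm uses inputs on a grid. Its mesh, variance threshold and maximal path length are
\[
\theta=\big\lceil\eps^{-1/2}\log(1/\eps)\big\rceil^{-2},\qquad v_0=\eps^2/\lambda^2,\qquad n_{\max}=\big\lceil\theta^{-K}\log^2(1/\theta)\big\rceil .
\]
Let $\pi$ round every coordinate down to a multiple of $\theta$. Note that $|x-x'|\le\theta$ implies $|\pi x-\pi x'|\le\theta$.

A grid window $x$ becomes \emph{known} the first time that $v(x)\le v_0$. At that moment we record $\tilde f(x)=\mu_f(x)$ and $\tilde g(x)=\mu_g(x)$, and we never change these values. A known window is \emph{robust} if $\tilde g\ge\eps/2$. A grid window is \emph{certified} if it is zero or lies within $\theta$ of a known window with $\tilde g\ge\eps/4$. A grid section is an \emph{anchor} if some grid path with only robust windows, possibly of length zero, leads from it to the zero section.

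\begin{algorithm}[h]
\caption{Safe Active Learning between Anchors}\label{alg}
\begin{algorithmic}[1]
\STATE Start at the zero section with no stored measurements.
\WHILE{some grid path of length at most $n_{\max}$ leads from the current section to an anchor, has only certified windows, and contains an unknown window}
\STATE Execute a shortest such path.
\STATE Store the measurements taken at its first unknown window.
\STATE Update Eq.~\eqref{eq:gp}, the known windows and the anchors.
\ENDWHILE
\STATE Return $\hat f(x)=\tilde f(\pi x)$ where $\pi x$ is known, and $\hat f(x)=0$ elsewhere.
\end{algorithmic}
\end{algorithm}

The two thresholds serve different purposes. A path may spend part of the margin on shortcuts, but it must end where a return with the larger margin is available. Losses therefore do not accumulate from one iteration to the next. Each iteration is a search in a graph whose size is polynomial in $1/\eps$ for fixed $d$.

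\section{Theoretical Results}\label{sec:th}

We first bound the duration of Algorithm~\ref{alg}. We then show that its dependence on the memory is unavoidable, and finally turn to the Gaussian kernel.

\subsection{Safe Exploration}

Lemma~\ref{lem:stat} accounts for the statistical cost.

\begin{lemma}\label{lem:stat}
Suppose that measurements are stored only at unknown windows, and that each decision to store is made before the measurement is seen. Then at most $\Ot(\eps^{-2-d/s})$ measurements are stored. With probability at least $1-\delta$, every known window satisfies $|\tilde f-f|\le\eps/20$ and $|\tilde g-g|\le\eps/20$.
\end{lemma}

Without a constraint, any window can be produced in $d_2$ steps. With a constraint but pointwise measurements, any certified window can be queried in one step. In both cases Lemma~\ref{lem:stat} gives the usual time $\Ot(\eps^{-2-d/s})$. In our setting we must also bound the travel time. A shortcut may leave the set $A$ on which $g$ has been learned, so the learner may be unable to certify it. The next lemma shows that there is then a short path to a new window instead.

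\begin{lemma}\label{lem:short}
Let $g\in\F$, let $A\subset X$ be arbitrary, and let $\mathcal P$ be a path of any length with margin at least $m$ and all windows in $A$. Then there is a path $\mathcal P'$ with the same first section such that
\begin{enumerate}
\item[(i)] its length is at most $C\theta^{-K}\log(1/\theta)$ and its margin is at least $m-C\theta\log(1/\theta)$,
\item[(ii)] each of its windows is within $\theta$ of a point of $A$, and
\item[(iii)] it ends at the last section of $\mathcal P$, or it ends at some section of $\mathcal P$ and has a window outside $A$.
\end{enumerate}
\end{lemma}

The value of $K$ has a simple explanation. To first order, the constraint restricts only one of the $d_1$ inputs per step. The others can move by $\sqrt\theta$ at a cost of order $\theta$. A section can thus be described by $\ell$ coordinates of resolution $\theta$ and $\ell(d_1-1)$ coordinates of resolution $\sqrt\theta$, which gives about $\theta^{-K}$ possibilities.

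\begin{theorem}\label{thm:up}
Algorithm~\ref{alg} stops after $\Ot(\eps^{-2-d/s-K})$ steps. For every $f\in\F$ and every admissible $g$, with probability at least $1-\delta$, all its steps are safe and $|\hat f-f|\le\eps$ on $R_\eps(g)$.
\end{theorem}

Concavity of the safety function removes the factor $\eps^{-K}$.

\begin{theorem}\label{thm:conc}
If $g$ is restricted to concave functions, the minimax time is $\widetilde\Theta(\eps^{-2-d/s})$.
\end{theorem}

\subsection{The Price of Memory}

We call a set of windows \emph{$D$-rare} if, in every safe input sequence starting from rest, any two visits to it are at least $D$ steps apart. A rare set multiplies the statistical cost by $D$.

\begin{lemma}\label{lem:rare}
If $g$ is admissible and $R_\eps(g)$ contains a $D$-rare cube of side $\rho\ge C\eps^{1/s}$, then $T^*(\eps)\ge cD\rho^d\eps^{-2-d/s}$. This holds even if the learner is given $g$.
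\end{lemma}

One might expect that a smooth function cannot describe anything much worse than the bottleneck in Example~\ref{ex:rate}. Lemma~\ref{lem:counter} shows that it can nearly attain the bound of Lemma~\ref{lem:short}.

\begin{lemma}\label{lem:counter}
Let $d_2\ge3$ and $\eta>0$. For every sufficiently small $\eps$, there is an admissible $g\in C^\infty$ such that $R_\eps(g)$ contains a $D$-rare cube of side at least $c/\log(1/\eps)$, with $D\ge\eps^{-(K-2)+\eta}$.
\end{lemma}

The constraint in this lemma forces the inputs to run a counter whose digits are stored in the fine digits of the window. The cube can be entered only when the counter overflows. Every deviation from the computation is charged to a balance that is handed from one window to the next and must periodically return to zero. In this way, one inequality enforces all the equations of the counter. Combining the lemmas with Theorem~\ref{thm:up} gives our main result.

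\begin{theorem}\label{thm:main}
Let $\F$ be a H\"older ball with $s\ge2$ or a Mat\'ern ball with $s>2$, and let $K$ be as in Eq.~\eqref{eq:K}. If $d_2\ge3$, then for every $\eta>0$ and all sufficiently small $\eps$,
\[
\eps^{-(2+d/s)-(K-2)+\eta}\ \le\ T^*(\eps)\ \le\ \Ot\big(\eps^{-(2+d/s)-K}\big).
\]
For all $d_2\ge2$, we also have $T^*(\eps)\ge c\,\eps^{-3-d/s}$. In particular, $T^*(\eps)=\widetilde\Theta(\eps^{-3-2/s})$ for $d_1=1$ and $d_2=2$. The lower bounds hold even if the learner is given $g$.
\end{theorem}

\subsection{The Gaussian Kernel}\label{sec:gauss}

Without a constraint, $\Ot(\eps^{-2})$ measurements suffice for the Gaussian kernel \cite{vakili}. Its RKHS contains no compactly supported bumps, so a learner can avoid a rare set by extrapolating into it. This has a cost of its own.

\begin{theorem}\label{thm:gauss}
Let $\F$ be a ball in the RKHS of a Gaussian kernel with fixed hyperparameters, and let $d_2\ge2$. Then
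\[
T^*(\eps)=\eps^{-2}\exp\left(\Theta\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right)\right).
\]
The upper bound is attained without leaving a fixed safe neighborhood of the rest point.
\end{theorem}

For the Mat\'ern and Gaussian kernels, our lower bounds also hold for the time needed to bring the GP's predictive standard deviation below $\eps$ throughout $R_\eps(g)$; see the end of the Appendix. Hence no safe exploration criterion guarantees a predictive variance of order $\mathrm{polylog}(T)/T$ on the explorable region uniformly in $g$.

\section{Evaluations}\label{sec:ev}

Table~\ref{tab} evaluates the proved bounds for four model structures. The second is that of Experiment~2 in \cite{zimmer}. The third is the full lag structure from which their rail-pressure model omits one regressor. As the smoothness grows, the unconstrained exponent tends to the parametric value $2$, while the safe exponent remains proportional to the memory.

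\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
&&\multicolumn{2}{c}{Mat\'ern, $s=5/2$}&\multicolumn{2}{c}{limit $s\to\infty$}\\
$(d_1,d_2)$&$K$&unconstrained&safe&unconstrained&safe\\
\midrule
$(1,2)$&$1$&$2.8$&$3.8$&$2$&$3$\\
$(2,2)$&$1.5$&$3.6$&$[4.6,\,5.1]$&$2$&$[3,\,3.5]$\\
$(2,4)$&$4.5$&$5.2$&$[7.7,\,9.7]$&$2$&$[4.5,\,6.5]$\\
$(2,10)$&$13.5$&$10$&$[21.5,\,23.5]$&$2$&$[13.5,\,15.5]$\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/\eps$ in the minimax time.}\label{tab}
\end{table}

\section{Conclusions}

Safety and memory leave the minimax exponent of active learning unchanged when imposed separately. Together they add $(d_1+1)/2$ to it per lag, up to a bounded total error, for every finite smoothness considered here. These are worst-case statements, and the hard safety functions depend on $\eps$. They show that a guarantee at the usual rate needs a geometric assumption, such as concavity or a bounded return time, in addition to smoothness. The exact exponent inside the interval of length $2$ in Theorem~\ref{thm:main} remains open, as does the case $d_2=2$ with several inputs.

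\section{Appendix}

We prove the upper bounds first, then the lower bounds, and then the results for the Gaussian kernel and the predictive variance.

\subsection{Proofs on Safe Exploration}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Fix a cube $E$ with $n$ stored windows, write $\phi_i=\phi(x_i)$, and let $p$ be the number of monomials. Each stored window had $v>v_0$ when it was stored, and $\|\phi\|_2^2\le p$. Hence
\[
(1+v_0)^n\le\det V_E\le(1+n)^p ,
\]
which gives $n\le C\lambda/v_0$. Summing over the $h^{-d}$ cubes proves the first claim.

By (S1), $f=\phi^T\omega+r$ on $E$, where $|r|\le Lh^s$. The polynomial is bounded on $E$, so $\|\omega\|_2\le C$. Let $S=\sum_i\phi_i\nu_i$, where $\nu_i$ is the measurement noise. The $\phi_i$ are predictable, so Theorem~1 of \cite{abbasi} applies. It states that, with probability at least $1-\delta'$, at all times
\[
S^TV_E^{-1}S\le\sigma^2\big(\log\det V_E+2\log(1/\delta')\big).
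\]
We take $\delta'=\delta h^d/2$, so the right side is $O(\lambda)$. Now
\[
\mu_f(x)-f(x)=\phi(x)^TV_E^{-1}\Big(S-\omega+\sum_i\phi_ir(x_i)\Big)-r(x).
\]
Whenever $v(x)\le v_0$, the Cauchy--Schwarz inequality bounds this in absolute value by
\[
\sqrt{v_0}\,\big(C\sqrt\lambda+C+Lh^s\sqrt n\big)+Lh^s=O(\eps/\sqrt\lambda)\le\eps/20 .
\]
A union bound over the cubes and over $f$ and $g$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
We use two operations on a path $(\tau_0,\dots,\tau_n)$. Both preserve its end sections. A \emph{cell} is a set of sections with the same image under $\pi$.

\emph{Erasure.} Let $\mathcal G$ be a set of sections that meets at most $N$ cells. Scan the interior sections from left to right. On reaching $\tau_i\in\mathcal G$, let $\tau_j$, $j\ge i$, be the last interior section of $\mathcal G$ in the same cell. Delete $\tau_{i+1},\dots,\tau_j$ and continue with $\tau_{j+1}$. At most $N$ interior sections in $\mathcal G$ survive. The new pair $(\tau_i,\tau_{j+1})$ is within $\theta$ of the old pair $(\tau_j,\tau_{j+1})$. Thus every new window is within $\theta$ of an old one, and the margin drops by at most $L\theta$.

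\emph{Rounding.} Treat the coordinates of the interior sections as variables. Confine each variable to an interval $[i\sqrt\theta,(i+1)\sqrt\theta]\subset[0,1]$, $i\in\mathbb Z$, that contains its present value. For each of the $n\ell$ windows, with present value $x$ and new value $x'$, impose
\[
\nabla g(x)\cdot(x'-x)=0 .
\]
This defines a nonempty compact polytope. At a vertex, at most $n\ell$ variables lie strictly inside their intervals. Move the path along a straight line to a vertex, in steps of size at most $\theta$. By (S1), the margin stays within $L\theta$ of its initial value along the whole line.

\emph{Halving.} Let $\mathcal G$ consist of the sections with at most $\ell$ coordinates outside $\sqrt\theta\,\mathbb Z$. This set meets at most $C_0\theta^{-\ell}\theta^{-\ell(d_1-1)/2}=C_0\theta^{-K}$ cells. After rounding, at most $n\ell/(\ell+1)$ interior sections lie outside $\mathcal G$. A subsequent erasure therefore leaves a length of at most
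\[
\frac{\ell}{\ell+1}\,n+C_0\theta^{-K}+1 .
\]
Put $M=\lceil(2\ell+2)(C_0\theta^{-K}+1)\rceil$. For $n>M$, the new length is at most $(1-\frac1{2\ell+2})n$. So at most $2\ell+2$ repetitions reduce a length of at most $2M$ to at most $M$, with a total loss of margin of at most $C_1\theta$. Each elementary move in this process, a rounding step or an erasure, produces only windows within $\theta$ of the preceding ones, and never increases the length.

\emph{Merging.} We claim that a path with windows in $A$ and length at most $2^jM$ can be replaced, with a loss of margin of at most $jC_1\theta$, by one of the following:
\begin{enumerate}
\item[(a)] a path of length at most $M$ with the same end sections and all windows in $A$;
\item[(b)] a path of length at most $(j+1)M$ from the first section to some section of the given path, with all windows within $\theta$ of points of $A$ and at least one outside $A$.
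\end{enumerate}
This is trivial for $j=0$. For $j\ge1$, split the path into two parts of length at most $2^{j-1}M$ and apply the claim to each. If the first part yields (b), we are done. If it yields (a) and the second yields (b), their concatenation satisfies (b). If both yield (a), their concatenation has length at most $2M$ and has lost at most $(j-1)C_1\theta$ of margin. Apply the halving process to it, and stop as soon as a window leaves $A$. We obtain (b) if this happens and (a) otherwise.

Finally, apply one erasure to $\mathcal P$ with $\mathcal G=U^\ell$. The result has length $O(\theta^{-d})$, consists of sections of $\mathcal P$, and has all windows within $\theta$ of points of $A$. If all its windows are in $A$, use the claim with $j=O(\log(1/\theta))$. Otherwise, use the claim on the part that precedes the first step with a window outside $A$, and append that step in case (a).
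\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Each iteration takes at most $\ell n_{\max}=\Ot(\eps^{-K})$ steps and stores one window, so Lemma~\ref{lem:stat} gives the time bound. We work on the event of that lemma and note that $\theta\log(1/\theta)=o(\eps)$. A nonzero certified window has $g\ge\eps/4-\eps/20-L\theta>0$, so all steps are safe. An anchor remains an anchor, so the current section is always one. We show that the algorithm does not stop while $\pi x$ is unknown for some $x\in R_\eps(g)$.

We first construct a grid path $\mathcal P$ from the current section whose windows are robust and whose sections are anchors. We also construct an extension of $\mathcal P$ by at most two sections that is certified, contains an unknown window, and ends at an anchor. Let $\mathcal P_0$ be a robust path from the current section to zero. If the zero window is unknown, take $\mathcal P=\mathcal P_0$ and extend it by the zero section.

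Otherwise, take a curve of $\eps$-safe excursions from zero to an excursion containing $x$. Regard them as paths of a common length from the zero section to itself. Sample the curve at distances of at most $\theta$, apply $\pi$, and pass from each sample to the next by changing one section at a time. This gives a finite sequence of grid paths. The first is zero, the last contains $\pi x$, and consecutive paths differ by at most $\theta$ in one interior section. All their windows have $g\ge\eps-2L\theta$, so those that are known are robust. Consider the first path with an unknown window. It arises from its predecessor $(\tau_0,\dots,\tau_n)$ by replacing some $\tau_i$ with $\tau_i'$. All windows of the predecessor are robust, so all its sections are anchors. Let $\mathcal P$ be $\mathcal P_0$ followed by $(\tau_0,\dots,\tau_{i-1})$, and extend it by $\tau_i',\tau_{i+1}$.

Now apply Lemma~\ref{lem:short} to $\mathcal P$, with $A=\{z:\pi z\text{ is known}\}$ and $m=\eps/2-\eps/20$. Every window $z$ of $\mathcal P'$ is within $\theta$ of some $z'\in A$. Then $\pi z$ is within $\theta$ of the known window $\pi z'$, and
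\[
\tilde g(\pi z')\ge m-C\theta\log(1/\theta)-2L\theta-\eps/20\ge\eps/4 .
\]
So $\pi\mathcal P'$ is a certified grid path from the current section to an anchor. If $\mathcal P'$ has a window outside $A$, then $\pi\mathcal P'$ has an unknown window. If not, it ends where $\mathcal P$ ends, and we append the extension. In both cases the length is at most $n_{\max}$, so the algorithm continues.

At termination, we therefore have $|\hat f(x)-f(x)|\le\eps/20+L\theta\le\eps$ for all $x\in R_\eps(g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
The lower bound is Lemma~\ref{lem:rare} with $g\equiv b$ and $D=1$. For the upper bound, let $x$ be the window at time $t_0$ of an $\eps$-safe excursion $u$. Choose a constant $\gamma>0$ such that $\gamma'=(1+\gamma)^{d_2}-1$ satisfies $L\gamma'\le\min(1,b)/2$. Define
\[
m_t=\min\Big\{1,\ \eps\big((1+\gamma)^{\max(|t-t_0|-d_2,\,0)}-1\big)\Big\},\qquad u'_t=(1-m_t)u_t .
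\]
Then $u'$ contains the window $x$ and is supported in an interval of length $O(\log(1/\eps))$, which we may shift to start at time $1$. For $|t-t'|\le d_2$ we have $|m_t-m_{t'}|\le\gamma'(m_t+\eps)$. So the window $x_t'$ of $u'$ is within this distance of $(1-m_t)x_t$. Concavity and $\eps\le b/2$ give
\[
g(x'_t)\ge(1-m_t)\eps+m_tb-L\gamma'(m_t+\eps)\ge\eps/2 .
\]
By concavity again, all excursions on the segment from $0$ to $u'$ are $\eps/2$-safe.

Run Algorithm~\ref{alg} with accuracy $\eps/2$, with $n_{\max}=\lceil\log^2(1/\eps)\rceil$, and with the zero section as the only anchor. While the zero window is unknown, the path $(0,0)$ satisfies the condition in line~2. Afterwards, if $\pi x$ is unknown, discretize the segment from $0$ to $u'$ as in the preceding proof. The first path with an unknown window satisfies the condition. Safety and accuracy follow as before, and the time is $\Ot(\eps^{-2-d/s})$.
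\end{proof}

\subsection{Proofs on the Price of Memory}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Fix $g$ and a learner that succeeds within $T$ steps. Since $g$ is fixed, we may stop the learner after $T$ steps or just before its first unsafe step. Its output is still accurate with probability at least $3/4$.

Let $f\in\F$ satisfy $f(x^*)=3\eps$ for some $x^*\in R_\eps(g)$. The event $|\hat f(x^*)|\le\eps$ has probability at least $3/4$ when the true function is $0$, and at most $1/4$ when it is $f$. By Pinsker's inequality, the Kullback--Leibler divergence between the two experiments is at least $1/2$. By the chain rule, it equals $\mathbb E_0\sum_tf(x_t)^2/(2\sigma^2)$. Hence
\begin{equation}\label{eq:kl}
\mathbb E_0\sum_tf(x_t)^2\ge\sigma^2 .
\end{equation}
By (S2), the cube contains the disjoint supports of $J\ge c\rho^d\eps^{-d/s}$ bumps of height $3\eps$ in $\F$. It is visited at most $T/D+1$ times, so one support receives at most $(T/D+1)/J$ visits in expectation under $0$. Eq.~\eqref{eq:kl} gives $T/D+1\ge\sigma^2J/(9\eps^2)$.
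\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{ex:rate}]
We have $\Psi\le1$ on $[0,1]$, $\Psi(a)\ge a$ on $[0,4]$, and $\Psi\ge5$ on $[2.9,3]$. On $[4,5]$, $\Psi$ decreases from $4$ to a negative value. Let $a'<a''$ in $(4,5)$ satisfy $\Psi(a')=1$ and $\Psi(a'')=0$. Let $Q$ be the box of windows with $a_t\in[a',a'']$ and all earlier loads in $[2.9,3]$. The other inputs are unrestricted.

To produce a window of $Q$, raise the load to $2.9$ in steps of at most $\xi$, play the window, and return to zero. This excursion has $G\ge\xi$ throughout. Shrinking its last nonzero input to zero preserves this property, because $\Psi\ge0$ on $[0,a'']$. Repeating the operation joins the excursion to zero, so $Q\subset R_\xi(G)$.

In a safe sequence, $a_t\ge a'$ implies $a_{t+1}\le1+2\xi$. Moreover,
\begin{equation}\label{eq:slow}
a_t\le1+y\quad\Longrightarrow\quad a_{t+1}\le1+y+3\xi
\end{equation}
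for $0\le y\le\xi^{1/4}$. Hence the set $\{a_t\ge a'\}$, which contains $Q$, is $c\,\xi^{-3/4}$-rare.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
Fix an integer $k\ge2$ and let $j$ be a large integer. Constants may depend on $k$ but not on $j$. We call the $d_1$ inputs \emph{channels}. Put $n=d_2-2\ge1$, $n_1=n$, and $n_i=n+1$ for $2\le i\le d_1$.

\medskip\noindent\emph{Step 1: A counting machine.}
Channel $i$ has $n_i$ registers, and its register number $t\bmod n_i$ is \emph{due} at time $t$. A register holds a word over $\{1,\dots,k\}$. Its \emph{top} is its first letter, or $0$ for the empty word. The machine has a finite control, which is in state $0$ at time $0$. At time $t\ge1$, it sees its previous state and the tops of the registers that were due at time $t-1$. From these it determines its next state and one operation for each register due at time $t$. The operations are: keep the word, push a letter, pop a letter that it has read before, or load a prescribed word. In state $0$, the tops are ignored.

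Register $0$ of channel $1$ is the \emph{spare}. The other registers of channel $1$ hold $2j$ letters each, and those of the other channels hold $j$ letters each. Together they represent a number in base $k$, with the least significant digits on top. The number of digits is
\[
m=2j(n-1)+j(d_1-1)(n+1)=2j(K-2).
\]
A \emph{frame} consists of $n(n+1)$ steps, so every register is due in every frame. The machine works in rounds, each of which adds one to the number by the following fixed schedule.
\begin{enumerate}
\item During the first frame, it loads the empty word into the spare whenever the spare is due. In the first round, it likewise loads the digits of zero into the other registers. It sets the carry to one.
\item For each other register in turn, it moves the letters one at a time to the spare, adding the carry on the way. It then loads the empty word into the emptied register and moves the letters back. Moving a letter consists of reading, popping and pushing it, which takes a bounded number of frames.
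\item During the last frame, it again loads the empty word into the spare whenever the spare is due.
\end{enumerate}
With idle frames inserted if necessary, a round has length $P=\Theta(j)$, a multiple of $n(n+1)$. A control state consists of the \emph{phase} $t\bmod P$ and one of $O(1)$ values recording the carry, a letter and some flags. The carry overflows in round $k^m$. After that round, the machine ignores the tops and only loads empty words. It passes once through $d_2$ distinct \emph{final} states, the last at time $T_0=k^mP+d_2$, and then sets a permanent flag ``off''. State $0$ is never revisited. We define all unused transitions arbitrarily, subject to (M1) below. Let $q_t$ be the state at time $t$. We will use three properties.
\begin{itemize}
\item[(M1)] Every transition advances the phase by one modulo $P$.
\item[(M2)] Every register is loaded when it is first due, and at least once per round. Words have at most $2j$ letters in channel $1$ and at most $j$ letters in the other channels.
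\item[(M3)] At every positive multiple of $P$, the spare is due and is loaded with the empty word. It is loaded again the next time it is due.
\end{itemize}

\noindent\emph{Step 2: A smooth recursion.}
Let $\beta=10(k+1)$. Encode words by $\code{\emptyset}=0$ and $\code{\alpha w}=10\alpha+\code{w}/\beta$. A word with top $\alpha$ has its code in $[10\alpha,10\alpha+1]\subset[0,\beta]$. The four operations act on codes as
\[
y\mapsto y,\qquad y\mapsto10\alpha+y/\beta,\qquad y\mapsto\beta(y-10\alpha),\qquad y\mapsto\code w .
\]
If $y$ approximates $\code w$, we call $\beta^{|w|}\,|y-\code w|$ its \emph{scaled error}, where $|w|$ is the length of $w$. The first three operations preserve the scaled error, and a load sets it to zero.

Number the states $0,\dots,N-1$, where $N=\Theta(j)$, so that states of equal phase are consecutive. Put $W=\beta+10$ and $I_q=Wq+[-4,\beta+4]$. Consecutive intervals are separated by gaps of length $2$. The \emph{block} of a phase is the convex hull of the intervals of its states. Rescale every input affinely from $[0,1]$ to $[-R,R]$, where $R=WN$. The rest value becomes $-R$. Write $a_t=u_t^{(1)}$ for the first channel.

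Choose a smooth partition of unity $(\zeta_q)$ on $\mathbb R$ with $\zeta_q=1$ on $I_q$ and $\zeta_0=1$ on $(-\infty,0]$, such that in each gap only the two adjacent functions are nonzero. Choose a smooth partition of unity $(\rho_\alpha)_{\alpha=0}^k$ with $\rho_\alpha=1$ on $[10\alpha-1,10\alpha+2]$. Let $\mathrm{sat}:\mathbb R\to[-3,\beta+3]$ be smooth and equal to the identity on $[-2,\beta+2]$. These functions, and the cutoffs below, are chosen with each derivative bounded independently of $j$.

The \emph{contents} of the input $u_t$ are $y_t^{(1)}=a_t-W\sum_qq\,\zeta_q(a_t)$ and $y^{(i)}_t=u^{(i)}_t$ for $i\ge2$. For a state $q$ and a vector of tops $\boldsymbol\alpha$, let $q^+(q,\boldsymbol\alpha)$ be the next state and $\mathrm{op}^{(i)}_{q,\boldsymbol\alpha}$ the operation on channel $i$. Define
\begin{equation}\label{eq:F}
F^{(i)}_t=\sum_{q,\boldsymbol\alpha}\zeta_q(a_{t-1})\prod_{i'=1}^{d_1}\rho_{\alpha_{i'}}\big(y^{(i')}_{t-1}\big)\,\Big[\mathbf 1_{i=1}\,Wq^+(q,\boldsymbol\alpha)+\mathrm{sat}\Big(\mathrm{op}^{(i)}_{q,\boldsymbol\alpha}\big(y^{(i)}_{t-n_i}\big)\Big)\Big]
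\end{equation}
and the residuals
\[
e_t=F^{(1)}_t-a_t,\qquad r_t=\big(F^{(i)}_t-u^{(i)}_t\big)_{i\ge2}.
\]
Since $x_t=(u_t,\dots,u_{t-n-1})$, each of $e_t$, $e_{t-1}$ and $r_t$ is a smooth function of $x_t$.

The \emph{nominal run} is the input sequence in which, for $t\ge1$, $a_t\in I_{q_t}$ and the contents are the codes of the words written at time $t$. It has $e_t=0$ and $r_t=0$ for $t\ge1$.

Eq.~\eqref{eq:F} is a convex combination. Together with (M1) and the range of $\mathrm{sat}$, this gives the following fact for arbitrary inputs.
\begin{itemize}
\item[(F)] If $a_{t-1}$ lies in the block of some phase and $|e_t|<1$, then $a_t$ lies in the block of the next phase. The same holds if $a_{t-1}<1$, which counts as phase $0$.
\end{itemize}

\noindent\emph{Step 3: The safety function.}
We use four smooth cutoffs with values in $[0,1]$:
\begin{itemize}
\item $\chi_0(a)=1$ for $a\le0$, and $\chi_0(a)=0$ for $a\ge1$;
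\item $\chi_1=0$ on $(-\infty,1]$, on the block of phase $0$ and on the intervals of final states, and $\chi_1=1$ on all other intervals $I_q$;
\item $\chi_2=0$ on the intervals of final states, and $\chi_2=1$ on all other intervals $I_q$;
\item $\psi(e)=0$ for $|e|\le1/2$, and $\psi(e)=1$ for $|e|\ge1$.
\end{itemize}
Put $\xi=\beta^{-2j}/(8P^3)$, define the \emph{balance} $\Delta_t=\chi_1(a_t)\tanh e_t$, and let
\begin{equation}\label{eq:G}
G(x_t)=\xi+\Delta_t-\Delta_{t-1}-\chi_2(a_t)\tanh\big(\|r_t\|_2^2\big)-4\big(1-\chi_0(a_{t-1})\big)\psi(e_{t-1})+7\chi_0(a_t).
\end{equation}
In the original coordinates, the $C^{\lceil s+d\rceil}$ norm of $G$ is bounded by a polynomial in $j$. Let $\vartheta\ge0$ be a fixed smooth function on $X$ that equals $1$ at the rest window and vanishes when the current first input is at least $1/2$, that is, when $a_t\ge0$. By (S2), for a large constant $C_2$, the function
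\[
g=j^{-C_2}G+b\,\vartheta
\]
belongs to $\F$. Every window with $a_t\le0$ has $G\ge\xi-2-1-4+7=\xi$. In particular, $g$ is admissible.

\medskip\noindent\emph{Step 4: An explorable cube.}
Let $Q$ be the cube of radius $1/2$, in the rescaled coordinates, around the nominal window at time $T_0$. Follow the nominal run up to time $T_0$, perturb its last $d_2$ inputs by at most $1/2$, and then return to rest. The perturbed inputs belong to final states, so $\chi_1=\chi_2=0$ there. The values $F_t^{(i)}$ for $t\le T_0$ do not change, since the machine at that stage ignores the tops and only loads. Thus $|e_t|\le1/2$ and $G(x_t)=\xi$ for $1\le t\le T_0$. All other windows have $a_t=-R$, and hence $G\ge\xi$.

To join this excursion to rest, first shrink the perturbation to zero. Then, for $t=T_0,T_0-1,\dots,1$, lower $a_t$ to $-R$ and afterwards move the other channels at time $t$ to $-R$. Earlier windows are unchanged, and later windows have current first input $-R$. While $a_t$ is lowered, we have $e_t\ge0$, $r_t=0$ and $\Delta_{t-1}=0$, and the term containing $\psi$ vanishes. While the other channels move, $a_t=-R$. So $G\ge\xi$ throughout. Hence $Q\subset R_\eps(g)$ whenever $\eps\le j^{-C_2}\xi$.

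\medskip\noindent\emph{Step 5: The cube is rare.}
Consider a safe input sequence that visits $Q$. Shift time so that the last preceding time with $a_t<1$ is $0$, and let $t_1$ be the time of the visit. Then $t_1\ge d_2$. We show that $t_1=T_0$.

For $1\le t\le t_1$ we have $a_t\ge1$, so $\chi_0(a_t)=0$ and $G(x_t)\ge0$. For $2\le t\le t_1$, Eq.~\eqref{eq:G} gives $4\psi(e_{t-1})\le2+\xi$. Therefore $|e_t|<1$ for $1\le t<t_1$. By (F), $a_t$ lies in the block of phase $t\bmod P$ for these $t$. It follows that $\Delta_t=0$ at every multiple of $P$ in $[0,t_1)$. Also $\Delta_{t_1}=0$, because $a_{t_1}$ lies in the interval of a final state. For $1\le t\le t_1$, safety implies
\[
\Delta_t-\Delta_{t-1}+\xi\ \ge\ \chi_2(a_t)\tanh\big(\|r_t\|_2^2\big)\ \ge\ 0 .
\]
Between two consecutive zeros of $\Delta$, which are at most $P$ steps apart, the left sides sum to at most $P\xi$. Hence $|\Delta_t|\le P\xi$ and $\chi_2(a_t)\tanh(\|r_t\|_2^2)\le P\xi$. Since $\tanh z\ge z/2$ on $[0,1]$, we obtain
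\begin{equation}\label{eq:res}
|e_t|\le2P\xi\le\frac{\beta^{-2j}}{2P}\ \text{ if }\chi_1(a_t)=1,\qquad
\|r_t\|_2\le\sqrt{2P\xi}=\frac{\beta^{-j}}{2P}\ \text{ if }\chi_2(a_t)=1 .
\end{equation}

We now prove the following by induction on $t$, for $1\le t<t_1$. We have $a_t\in I_{q_t}$. If $t\le k^mP$, each content $y_t^{(i)}$ represents the nominal word with scaled error at most $\kappa/(2P)$, where $\kappa$ counts the times the register has been due since its last load, including that load. The only exception is the spare at multiples of $P$, whose scaled error is below $1$. By (M2), $\kappa\le2P$, so all these errors are at most $1$.

Assume the statement for earlier times. Then Eq.~\eqref{eq:F} reads the previous state correctly, and it reads the tops correctly whenever they matter. So it uses the nominal next state and the nominal operations. As $|e_t|<1$, we get $a_t\in I_{q_t}$. Let $t\le k^mP$. Each operation is a load or acts on a content with scaled error at most $1$. Its result is therefore within $1$ of a code, and $\mathrm{sat}$ has no effect. By Eq.~\eqref{eq:res} and the word lengths in (M2), the residual adds at most $1/(2P)$ to the scaled error. This argument fails only in channel $1$ at multiples of $P$. There, by (M3), the empty word is loaded with error $|e_t|<1$, and the next operation on that register discards the error. This completes the induction.

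In particular, $a_{t_1-1}\in I_{q_{t_1-1}}$. On the other hand, $x_{t_1}\in Q$ implies $a_{t_1-1}\in I_{q_{T_0-1}}$, and this state occurs only once. Hence $t_1=T_0$. Every visit to $Q$ thus occurs exactly $T_0$ steps after the last time with $a_t<1$, so $Q$ is $T_0$-rare.

\medskip\noindent\emph{Step 6: Choice of parameters.}
Take the largest $j$ with $j^{-C_2}\xi\ge\eps$. Then $j=\Theta(\log(1/\eps))$ and $\beta^{2j}=\eps^{-1+o(1)}$. In the original coordinates, $Q$ has side $1/(2R)\ge c/\log(1/\eps)$. Moreover,
\[
T_0\ge k^{2j(K-2)}=\eps^{-(K-2)\log k/\log\beta+o(1)} .
\]
Since $\log k/\log\beta\to1$ as $k\to\infty$, a sufficiently large $k=k(\eta)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:up}. The first lower bound follows from Lemma~\ref{lem:rare} and from Lemma~\ref{lem:counter} with $\eta/2$ in place of $\eta$.

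For the second lower bound, multiply the term $(a-1)^4$ in Eq.~\eqref{eq:ex} by a smooth cutoff with values in $[0,1]$ that vanishes on $[1,2]$ and equals $1$ outside $(1/2,5/2)$. The proof for Example~\ref{ex:rate} is unchanged, except that Eq.~\eqref{eq:slow} now holds for all $0\le y\le1$. So the box $Q$, which contains a cube of fixed size, is $c/\xi$-rare. Since $G(0)\ge1$, a small constant multiple $g=c_0G$ is admissible. Apply Lemma~\ref{lem:rare} with $\xi=\eps/c_0$. For $d_1=1$ and $d_2=2$, we have $K=1$ and the bounds match.
\end{proof}

\subsection{Proofs for the Gaussian Kernel and the Predictive Variance}

Up to a constant factor, the kernel is $\exp(-\frac12\|\Lambda(x-x')\|_2^2)$ with $\Lambda$ invertible. For any center $x^*$, put $w=\Lambda(x-x^*)$. By \cite{steinwart}, the RKHS consists of the functions
\begin{equation}\label{eq:rkhs}
f(x)=e^{-\|w\|_2^2/2}\sum_{\alpha\in\mathbb N_0^d}c_\alpha w^\alpha\qquad\text{with}\qquad\|f\|^2=\sum_\alpha\alpha!\,c_\alpha^2<\infty .
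\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Write $J=\log(1/\eps)/\log\log(1/\eps)$.

\emph{Upper bound.} The functions in $\F$ are uniformly Lipschitz, so a fixed cube $[0,r]^d$ is safe. Any window in it can be produced in $d_2$ steps without leaving the cube. By Eq.~\eqref{eq:rkhs} and the Cauchy--Schwarz inequality, $f$ extends to an entire function with $|f(z)|\le Ce^{C|z|^2}$. Apply Cauchy's estimate to $\zeta\mapsto f(\zeta x)$ on the circle $|\zeta|=\sqrt j$. It shows that the Taylor polynomial of degree $j$ approximates $f$ on $X$ within $C^jj^{-j/2}$.

We interpolate on the equispaced tensor grid of $(j+1)^d$ nodes in $[0,r]^d$. In one variable, the absolute values of the Lagrange basis polynomials on $[0,1]$ sum to at most
\[
\sum_{i=0}^j\frac{(j/r)^j}{i!\,(j-i)!}\le(2e/r)^j .
\]
Interpolation therefore amplifies errors at the nodes by at most $(2e/r)^{dj}$. With $j=\lceil3J\rceil$, the amplified truncation error is $\eps^{3/2-o(1)}$. Averaging $\eps^{-2}C^j$ measurements per node makes the amplified noise at most $\eps/2$ with probability at least $1-\delta$. The total time is $\eps^{-2}e^{O(J)}$.

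\emph{Lower bound.} Take the polynomial $G$ of Example~\ref{ex:rate} and set $g=c_0e^{-\|\Lambda x\|_2^2/2}G$. By Eq.~\eqref{eq:rkhs}, this is admissible for a small constant $c_0$. With $\xi=C\eps$, we have $Q\subset R_\eps(g)$. Choose $x^*\in Q$ with current load $a''$, and choose a constant $C_3$ with $\|w\|_2^2\le C_3$ on $X$. Let
\[
f(x)=3\eps\,\big(1-\|w\|_2^2/C_3\big)^je^{-\|w\|_2^2/2},\qquad j=\lfloor J/2\rfloor .
\]
Its norm is at most $3\eps(1+d/C_3)^j\sqrt{(2j)!}=\eps^{1/2-o(1)}$, so $f\in\F$. Windows with $a_t<a'$ are at a fixed distance from $x^*$ and have $|f|\le3\eps e^{-cj}$. All other windows have $|f|\le3\eps$ and are visited at most $CT\eps^{3/4}+1$ times. The argument for Eq.~\eqref{eq:kl} applies to any class $\F$ and gives
\[
\sigma^2\le9\eps^2\big(Te^{-2cj}+CT\eps^{3/4}+1\big).
\]
Hence $T\ge\eps^{-2}e^{\Omega(J)}$.
\end{proof}

Finally, we justify the statement about predictive variances. After measurements at $x_1,\dots,x_T$, the predictive variance of a GP at $x^*$ equals
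\[
\sup\Big\{f(x^*)^2:\ \|f\|^2+\sigma^{-2}\textstyle\sum_tf(x_t)^2\le1\Big\},
\]
where $f$ ranges over the RKHS. Fix a safe input sequence that is shorter than the respective lower bound, with a suitably small constant. The proofs of Lemma~\ref{lem:rare} and Theorem~\ref{thm:gauss}, with the test functions taken in the unit ball, provide $x^*\in R_\eps(g)$ and $f$ such that $\|f\|\le1$, $f(x^*)=3\eps$ and $\sum_tf(x_t)^2\le\sigma^2$. The predictive variance at $x^*$ is then at least $9\eps^2/2$.

\end{document}
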